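# Spectral Community Detection for Contextual-LSBM: The Exact Limit of Every Post-Processing of the Leading Eigenpairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Zhang and Zhang proved an exponential lower bound on the misclassification rate in the Contextual Labeled Stochastic Block Model (CLSBM). They also proposed a spectral method that adds a randomly weighted adjacency matrix to the Gram matrix of the attributes, and asked whether it can attain that bound. We answer this question for every estimator that sees only the $K$ leading eigenpairs of their matrix, with unlimited precision and computation. When the $K$ attribute means are linearly independent, we determine the best error exponent of such estimators. For almost all parameters it is strictly smaller than the optimal exponent, however the weights are tuned. With random weights it can vanish: at average degree of order $\rho$, the method misclassifies $O(n/\sqrt\rho)$ nodes in expectation, and in an explicit example no post-processing does better. In contrast, when the attribute dimension is below $K$, the same eigenpairs generically determine the whole labeled graph. The lower bounds rest on a change of measure that redraws all edges of one node while keeping the leading eigenpairs exactly fixed.

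## 1 Introduction

Networks often come with two kinds of information beyond their edges: a label on each interaction and an attribute vector on each node. The CLSBM of Jin, Zhang and Zhang [11] models both. It joins the labeled stochastic block model (LSBM) [16] to a Gaussian mixture with the same $K$ communities.

The algorithm of [11] merges all the data into one $n\times n$ matrix, keeps its $K$ leading eigenpairs, and applies $k$-means. The error bound stated for it is polynomial in the signal strength, while the lower bound of [11] is exponential. That paper closes by asking whether the spectral method can reach the exponential rate.

The method could fall short for two reasons. The rounding by $k$-means might be inefficient, which a better rule would repair. Or the eigenpairs might not contain the information at all. The second possibility is harder to establish, because $K$ eigenvectors consist of $nK$ real numbers, which is enough to encode the entire graph. We show that with attributes of dimension $d<K$ they generically do encode it. With $d\ge K$ and linearly independent means they do not, and we compute exactly what is lost.

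### 1.1 Organization

Section 2 compares our results with earlier work. Section 3.1 fixes the model and Section 3.2 gives the exact exponent. Section 3.3 treats random weights and low-dimensional attributes. Section 4 lists what remains open. All proofs are in the appendices.

### 1.2 Notations

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $e_i$ for coordinate vectors, and $C^+$ for the pseudoinverse of $C$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the fixed parameters. The symbol $O_P$ means bounded in probability. An event is *overwhelming* if its complement has probability $e^{-\omega(\rho)}$, where $\rho$ is the degree scale defined below.

## 2 Related work and main contributions

With access to all the data, the optimal exponent in the LSBM is due to Yun and Proutière [16], and the exact recovery threshold with node attributes is due to Dreveton, Fernandes and Figueiredo [7]. Algorithms that reach such limits usually follow a spectral step with a refinement that reads the graph again [9, 16]. Eigenvectors alone suffice in symmetric two-community models [1, 2], and when each label has its own matrix [10].

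The closest negative result is that of Dhara, Gaudio, Mossel and Sandon [6]. In the censored two-community model, they show that thresholding a linear combination of the two leading eigenvectors of one weighted matrix generically misses the exact recovery threshold. Zhang [17] finds the exact exponent of $k$-means rounding in the block model with two edge probabilities. Ariu, Proutière and Yun [4] conjecture that spectral clustering alone is suboptimal in the general LSBM. Tang and Priebe [14] compare embeddings through the Chernoff information of the Gaussian limit of one row.

These results concern a specified rounding rule or an approximation to one row. To our knowledge, Theorem 1 is the first lower bound in a block model that separates the full data from *all* functions of the exact leading eigenpairs, and it is tight. Corollary 1 lists the exceptional parameters for which nothing is lost. Theorem 2 shows that random label weights, a device used earlier in [15, 16], can force a polynomial rate on every such function. Theorem 3 shows that the restriction $d\ge K$ cannot be dropped.

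Several tools are borrowed. We use the one-node change of measure of [11, 16], a global-to-local reduction in the spirit of [18], the geometry of degree profiles from [3, 6], and the leave-one-out method of [2]. The new ingredient is Proposition 1, a contiguity statement for the entire embedding. Its Jacobian is computed by a partial diagonalization, as in [8].

## 3 Model description and main result

### 3.1 Model definition

Fix $K\ge2$ and $L,d\ge1$. Fix also a positive probability vector $\alpha\in\mathbb R^K$, symmetric matrices $B_l=(B_{abl})_{a,b\in[K]}$ with positive entries for $l\in[L]$, and a matrix $\nu=(\nu_1,\dots,\nu_K)\in\mathbb R^{d\times K}$.

**Definition 1 (CLSBM).** The communities $\sigma_1,\dots,\sigma_n$ are i.i.d. with law $\alpha$. Given $\sigma$, the following variables are independent.

- Each pair $\{i,j\}$ receives label $l\in[L]$ with probability $\rho B_{\sigma_i\sigma_jl}/n$, and otherwise has no edge.
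- Each node receives an attribute $x_i\sim\mathcal N(\sqrt\rho\,\nu_{\sigma_i},I_d)$.

We write $A_l$ for the adjacency matrix of label $l$, and $X=(x_1,\dots,x_n)$.

**Assumption 1.** $\log n\lesssim\rho=o(n)$.

This assumption holds throughout. In this scaling, the graph and the attributes contribute to the exponent at the same order.

For weights $w\in\mathbb R^L$, the aggregated matrix $S$ of [11] and its population counterpart $M(w)$ are given by
$$A=\sum_l w_lA_l,\qquad S=A+\tfrac1nX^TX,\qquad M(w)=\sum_lw_lB_l+\nu^T\nu .$$
Order the eigenvalues of $S$ so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$, with orthonormal eigenvectors $U\in\mathbb R^{n\times K}$.

**Definition 2 (Spectral estimator).** The *embedding* is $Y=U\Lambda U^T$, the best rank-$K$ approximation of $S$. A *spectral estimator* is any measurable function of $Y$ with values in $[K]^n$. It may depend on $w$ and on all model parameters.

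The algorithm of [11] is a spectral estimator. So is any mixture fit, likelihood method or trained network applied to the eigenpairs. Let
$$\operatorname{err}(\hat\sigma)=\min_{\pi}\#\{i:\pi(\hat\sigma_i)\ne\sigma_i\},$$
where $\pi$ ranges over permutations of $[K]$. We write $\bar s(w)$ for the infimum of $\mathbb E\operatorname{err}$ over spectral estimators, and $\bar s$ for the infimum over all estimators. Randomization changes neither quantity.

### 3.2 Lower bound on the number of misclassified nodes

A *profile* is a pair $\xi=(q,y)\in[0,\infty)^{K\times L}\times\mathbb R^d$. It records the normalized label counts and the attribute of one node. The typical profile of community $a$ is $\xi_a=((B_{akl})_{k,l},\nu_a)$. Define
$$I_a(\xi)=\sum_{k,l}\alpha_k\Big(q_{kl}\log\frac{q_{kl}}{B_{akl}}-q_{kl}+B_{akl}\Big)+\frac12\|y-\nu_a\|^2,\qquad \Psi_w\xi=qw+\nu^Ty\in\mathbb R^K .$$
Thus $\Psi_w\xi_a=M(w)e_a$. The two divergences we compare are
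$$D^{ab}=\min_\xi\max\{I_a(\xi),I_b(\xi)\},\qquad D^{ab}_w=\min_{\Psi_w\xi=\Psi_w\xi'}\max\{I_a(\xi),I_b(\xi')\}.$$
Set $D=\min_{a\ne b}D^{ab}$ and $D_w=\min_{a\ne b}D_w^{ab}$, so that $D_w\le D$. Appendix C verifies that
$$D^{ab}=\max_{t\in[0,1]}\Big[\sum_{k,l}\alpha_k\big((1-t)B_{akl}+tB_{bkl}-B_{akl}^{1-t}B_{bkl}^t\big)+\frac{t(1-t)}2\|\nu_a-\nu_b\|^2\Big].\tag{1}$$
Hence $\rho D/n$ is the expression in [11, Remark 1]. The following lemma, proved by the usual two-stage argument, confirms that it is the right benchmark.

**Lemma 1.** *If $M(w)$ is invertible for some $w$, then $\bar s=ne^{-(1+o(1))\rho D}$. This rate is attained by a function of $A_1,\dots,A_L$ and $X^TX$.*

Call $w$ *regular* if $M(w)$ is invertible and every permutation of $[K]$ that preserves $\alpha$ and $M(w)$ also preserves each $B_l$. If $\operatorname{rank}\nu=K$, almost every $w$ is regular. Indeed $\det M(0)\neq0$, and a permutation that moves some $B_l$ preserves $M(w)$ only within a proper affine subspace of weights.

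**Theorem 1 (Exact limit of the embedding).** *Let $\operatorname{rank}\nu=K$ and let $M(w)$ be invertible.*

*(a) We have $\bar s(w)\ge ne^{-(1+o(1))\rho D_w}$. Moreover, if $\rho=\gamma\log n$ with $\gamma D_w<1$, no spectral estimator has $\mathbb P(\operatorname{err}=0)\to1$.*

*(b) If $w$ is regular, then $\bar s(w)=ne^{-(1+o(1))\rho D_w}$. In particular, exact recovery from $Y$ is possible when $\gamma D_w>1$.*

*Proof.* See Appendices A and B. ∎

The exponent $D_w$ arises because row $i$ of $Y$ reveals, to first order, only the image under $\Psi_w$ of the profile of node $i$ (Lemma 4). That approximation gives part (b). It cannot give part (a), since it also holds for $d<K$, where Theorem 3 shows that nothing is lost.

**Corollary 1.** *Let $\operatorname{rank}\nu=K$. Then $D^{ab}_w=D^{ab}$ if and only if, for every $l$,*
$$\alpha_a\log\frac{B_{aal}}{B_{abl}}=\alpha_b\log\frac{B_{bbl}}{B_{abl}}=w_l\qquad\text{and}\qquad B_{akl}=B_{bkl}\ \text{ for all }k\notin\{a,b\}.\tag{2}$$
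*If (2) has no solution $w$ for some pair with $D^{ab}=D$, then $\sup_wD_w<D$.*

*Proof.* See Appendix C. ∎

So at most one weight vector is lossless. For almost every $(B_l)$ there is none, even with two communities and a single label. In that case, for $1/D<\gamma<1/\sup_wD_w$, exact recovery is possible from the data but impossible from $Y$, for every $w$ with $M(w)$ invertible.

### 3.3 Spectral community detection: random weights and low dimension

#### 3.3.1 Random weights

The algorithm of [11] draws $w$ uniformly from $[0,1]^L$, independently of the data. In the next theorem, expectations include this draw.

**Theorem 2 (Polynomial rate).** *Let $\operatorname{rank}\nu=K$.*

*(a) The algorithm of [11] satisfies $\mathbb E\operatorname{err}\lesssim n/\sqrt\rho$.*

*(b) Suppose that $\ker M(w^0)$ is spanned by $z=e_a-e_b$ for some $a\neq b$ and $w^0\in(0,1)^L$. Let $r=\dim\operatorname{span}\{B_1z,\dots,B_Lz\}$. Then every spectral estimator has $\mathbb E\operatorname{err}\gtrsim n\rho^{-r/2}$.*

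*Proof.* See Appendix D. ∎

**Remark 1.** Take $K=d=2$, $L=1$, $\alpha=(\frac12,\frac12)$, $\nu=I_2$ and $B_1=\begin{pmatrix}1&4\\4&1\end{pmatrix}$. Part (b) applies with $w^0=1/3$ and $r=1$, while (1) gives $D=3/4$. The optimal error is therefore $ne^{-(3/4+o(1))\rho}$, and the best spectral estimator has error $\asymp n/\sqrt\rho$. The bound stated in [11, Lemma 1] is of order $n/\rho^2$ here, so it cannot hold after averaging over the weights.

#### 3.3.2 Attributes of low dimension

For means in general position, $\operatorname{rank}\nu=\min\{d,K\}$. Theorem 1 covers $d\ge K$. Below that dimension the conclusion reverses.

**Theorem 3 (No loss for $d<K$).** *Let $\operatorname{rank}\nu=d<K$ and let $M(w)$ be invertible. Suppose that the $w_l$ are distinct and nonzero, and that no nonzero eigenvalue of $(\sum_lw_lB_l)\operatorname{diag}(\alpha)$ has multiplicity above $d$. Then $A_1,\dots,A_L$ and $X^TX$ can be recovered from $Y$ with overwhelming probability. Consequently $\bar s(w)=ne^{-(1+o(1))\rho D}$.*

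*Proof.* See Appendix E. ∎

The decoder uses exact arithmetic and exhaustive search. Its purpose is to show that Theorem 1 cannot extend to $d<K$.

## 4 Conclusion

With linearly independent attribute means, the leading eigenpairs of the aggregated matrix support the exponent $D_w$ and no more. Reaching $D$ generically requires further information, such as a second pass over the data.

Two cases remain open. The first is linearly dependent means with $d\ge K$, which includes $\nu_2=-\nu_1$. The second is embeddings that contain eigenvectors from the bulk of the spectrum, as happens when $M(w)$ is singular or more than $K$ eigenpairs are kept.

## References

[1] E. Abbe, J. Fan, K. Wang. An $\ell_p$ theory of PCA and spectral clustering. *Ann. Statist.*, 2022.

[2] E. Abbe, J. Fan, K. Wang, Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.*, 2020.

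[3] E. Abbe, C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *FOCS*, 2015.

[4] K. Ariu, A. Proutière, S.-Y. Yun. Revisiting instance-optimal cluster recovery in the labeled stochastic block model. arXiv:2306.12968.

[5] A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.

[6] S. Dhara, J. Gaudio, E. Mossel, C. Sandon. The power of two matrices in spectral algorithms. arXiv:2210.05893.

[7] M. Dreveton, F. Fernandes, D. Figueiredo. Exact recovery and Bregman hard clustering of node-attributed stochastic block model. *NeurIPS*, 2023.

[8] A. Edelman, E. Kostlan, M. Shub. How many eigenvalues of a random matrix are real? *J. Amer. Math. Soc.*, 1994.

[9] C. Gao, Z. Ma, A. Y. Zhang, H. Zhou. Achieving optimal misclassification proportion in stochastic block models. *JMLR*, 2017.

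[10] J. Gaudio, H. Liu. Spectral recovery in the labeled SBM. arXiv:2408.13075.

[11] D. Jin, Y. Zhang, Q. Zhang. Community detection for Contextual-LSBM: theoretical limitations of misclassification rate and efficient algorithms. arXiv:2501.11139.

[12] J. Lei, A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.*, 2015.

[13] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[14] M. Tang, C. Priebe. Limit theorems for eigenvectors of the normalized Laplacian for random graphs. *Ann. Statist.*, 2018.

[15] J. Xu, L. Massoulié, M. Lelarge. Edge label inference in generalized stochastic block models: from spectral theory to impossibility results. *COLT*, 2014.

[16] S.-Y. Yun, A. Proutière. Optimal cluster recovery in the labeled stochastic block model. *NeurIPS*, 2016.

[17] A. Y. Zhang. Fundamental limits of spectral clustering in stochastic block models. arXiv:2301.09289.

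[18] A. Y. Zhang, H. Zhou. Minimax rates of community detection in stochastic block models. *Ann. Statist.*, 2016.

## A Proof of Theorem 1(a)

Call an assignment with community sizes $n_k$ *balanced* if $|n_k/n-\alpha_k|\le(\rho/n)^{1/4}$ for all $k$. By Hoeffding's inequality, this event is overwhelming.

**The perturbed model.** Fix a balanced $\sigma_{-1}=(\sigma_2,\dots,\sigma_n)$ and a profile $\xi=(q,y)$. Under $\mathbb Q_\xi$, the nodes $2,\dots,n$ follow the CLSBM. Independently, each pair $\{1,j\}$ receives label $l$ with probability $\rho q_{\sigma_jl}/n$, and $x_1\sim\mathcal N(\sqrt\rho\,y,I_d)$. Thus $\mathbb Q_{\xi_a}$ is the true law given $\sigma_{-1}$ and $\sigma_1=a$.

**Proposition 1.** *Let $\operatorname{rank}\nu=K$. Fix a bounded set of weights, and profiles $\xi=(q,y)$ and $\xi'=(q',y')$ with $y,y'\in\operatorname{range}\nu$. There is $c_1>0$ with the following property. Take any sequence of balanced assignments, and of weights in that set, such that $\|\Psi_w(\xi-\xi')\|=O(\rho^{-1/2})$ and either*

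*(i) $\|M(w)^{-1}\|=O(1)$, or*

*(ii) $\xi=\xi_a$ for some $a$, and $\|M(w)^{-1}\|\le c_1\sqrt\rho$.*

*Then $\mathbb Q_{\xi'}(Y\in\mathcal E_n)\to0$ implies $\mathbb Q_\xi(Y\in\mathcal E_n)\to0$, for all measurable sets $\mathcal E_n$.*

Part 1 builds a map of the attributes that exactly cancels the effect on $Y$ of a change in the graph. Part 2 proves the proposition by showing that this map distorts probabilities by a bounded factor. Part 3 deduces the theorem.

### A.1 Part 1: a map that preserves the embedding

Fix symmetric matrices $A$ and $A'=A+E$. For $X\in\mathbb R^{d\times n}$, let $Y=U\Lambda U^T$ be the embedding of $S=A+X^TX/n$, and put
$$V=XU,\qquad R=(V^TV)^{1/2},\qquad W=VR^{-1},\qquad R'=(R^2-nU^TEU)^{1/2}.$$
Define
$$X'=T(X)=X+W\big[(R'^{-1}R-I)W^TX-nR'^{-1}U^TE\big],\qquad S'=A'+\tfrac1nX'^TX'.\tag{3}$$
Let $\Omega$ be the open set of $X$ for which $V^TV$ and $V^TV-nU^TEU$ are positive definite and $\max\{\|S-Y\|,\|S'-Y\|\}<|\lambda_K|$.

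**Lemma 2.** *On $\Omega$, the map $T$ is smooth and injective, $S'$ has embedding $Y$, and*
$$|\operatorname{Jac}T|=\Big(\frac{\det R}{\det R'}\Big)^{n-d+1}\prod_{j=1}^K\left|\frac{\det(\lambda_jI-S'+Y)}{\det(\lambda_jI-S+Y)}\right|.\tag{4}$$

*Proof.* Formula (3) is unchanged if $U$ is replaced by another orthonormal basis of its range, so $T$ is smooth. It gives
$$W^TX'=R'^{-1}(V^TX-nU^TE),\qquad(I-WW^T)X'=(I-WW^T)X.$$
Hence $X'U=WR'$ and $X'^TX'U=X^TXU-nEU$. It follows that $S'U=SU=U\Lambda$. As $\|S'-Y\|<|\lambda_K|$, the embedding of $S'$ is $Y$. The same construction with $A$ and $A'$ exchanged recovers $X$ from $X'$, so $T$ is injective.

For the Jacobian, work near a point of $\Omega$. Choose an orthogonal matrix $G_0$ whose first $K$ columns are $U$ at that point. For small $t\in\mathbb R^{(n-K)\times K}$, set
$$G(t)=G_0\exp\begin{pmatrix}0&-t^T\\t&0\end{pmatrix}.$$
Regard $X$ and $t$ as independent variables. Let $F_1$ be the upper-left $K\times K$ block of $G(t)^TSG(t)$, and let $F_2$ be the block below it. Write
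$$XG(t)=(WR,\ WX_\parallel+W_\perp X_\perp).$$
Here $WR$ is the polar decomposition of the first $K$ columns, and $W_\perp$ is a smooth local orthonormal completion of $W$. Up to terms depending only on $A$ and $t$, we have $F_1=R^2/n$ and $F_2=X_\parallel^TR/n$.

In polar coordinates, Lebesgue measure on $d\times K$ matrices is a constant times $(\det R)^{d-K-1}\,d(R^2)\,dW$, where $dW$ is the invariant measure on orthonormal frames [13, Theorem 2.1.14]. The linear map $X_\parallel\mapsto X_\parallel^TR$ has Jacobian $(\det R)^{n-K}$. So, with $c$ depending only on $n,d,K$,
$$dX\,dt=c\,(\det R)^{d-n-1}\,dt\,dF_1\,dW\,dX_\perp\,dF_2 .$$

At the base point, $\partial_tF_2$ is the map $\dot t\mapsto S_\perp\dot t-\dot t\Lambda$, where $S_\perp$ is the restriction of $S$ to $(\operatorname{range}U)^\perp$. Its determinant is $\prod_j\det(S_\perp-\lambda_jI)\neq0$. Hence $(X,F_2)$ are also local coordinates, and $dX\,dt=|\det\partial_tF_2|^{-1}dX\,dF_2$. Comparing the two expressions on $\{F_2=0\}$ gives
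$$dX=c\,(\det R)^{d-n-1}\,|\det\partial_tF_2|\;dt\,dF_1\,dW\,dX_\perp .\tag{5}$$

On $\{F_2=0\}$, the variable $t$ is the coordinate of the leading eigenspace of $S$. By the first paragraph, $(A,X)$ and $(A',T(X))$ have the same coordinates $(t,F_1,W,X_\perp)$. Dividing (5) for $A'$ by (5) for $A$ yields (4). ∎

### A.2 Part 2: proof of Proposition 1

Draw the data from $\mathbb Q_\xi$. Independently, redraw the labels at node 1 according to $q'$, and call the resulting weighted matrix $A'$. Let $g,g'$ be the first columns of $A,A'$, and put $h=g'-g$. Then $E=he_1^T+e_1h^T$.

Let $Z\in\{0,1\}^{n\times K}$ be the membership matrix of nodes $2,\dots,n$, with zero first row. Let $\Pi$ project onto its range, and set $\bar S=(\rho/n)ZM(w)Z^T$. Write
$$X=\sqrt\rho\,(\nu Z^T+ye_1^T)+\Xi,$$
where $\Xi$ is standard Gaussian and independent of all labels.

**Step 1: the spectral gap.** With probability $1-o(1)$ we have $\|g\|,\|g'\|\lesssim\sqrt\rho$. By Lemma 3, there is then a constant $C_0$, independent of $c_1$, such that with probability $1-o(1)$,
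$$\|\Xi\|\le2\sqrt n,\qquad\|S-\bar S\|\le C_0\sqrt\rho,$$
and
$$\|A'+\tilde X^T\tilde X/n-\bar S\|\le C_0\sqrt\rho\quad\text{for every $\tilde X$ with }\|\tilde X-\sqrt\rho\,\nu Z^T\|\le3\sqrt n.\tag{6}$$

The $K$ nonzero eigenvalues of $\bar S$ have modulus at least $\rho\min_k\alpha_k/(2\|M(w)^{-1}\|)$. Choose $c_1$ so that this is at least $10C_0\sqrt\rho$ in case (ii). In case (i) this holds for large $n$. Weyl's inequality and the identity $(I-\Pi)U\Lambda=(I-\Pi)(S-\bar S)U$ give
$$|\lambda_K|\ge9C_0\sqrt\rho,\qquad\|S-Y\|\le C_0\sqrt\rho,\qquad\|(I-\Pi)U\|\le1/9 .$$
So all singular values of $Z^TU$ are of order $\sqrt n$. Put $V_0=\sqrt\rho\,\nu Z^TU$. Since $\operatorname{rank}\nu=K$,
$$\|V-V_0\|=O(\sqrt n),\qquad\text{all $K$ singular values of $V_0$, $V$ and $R$ are}\asymp\sqrt{n\rho}.\tag{7}$$

**Step 2: the eigenvectors at node 1.** We claim that
$$\|U^Te_1\|=O_P(n^{-1/2}),\qquad\|U^T(I-\Pi)h\|=O_P(\sqrt{\rho/n}).\tag{8}$$
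Let $H$ be $S-\bar S$ with its first row and column set to zero. It is independent of $g$ and $g'$. Put $f=(S-\bar S)e_1$ and $\Pi'=I-\Pi-e_1e_1^T$. A leading eigenpair $(\lambda,u)$ satisfies
$$\lambda\Pi'u=\Pi'H\Pi'u+\Pi'H\Pi u+u(1)\Pi'f .$$
Since $|\lambda|\ge9\max\{\|H\|,\|f\|\}$, we can solve this as
$$\Pi'u=\sum_{m\ge1}\lambda^{-m}(\Pi'H)^m\Pi u+u(1)(\lambda I-\Pi'H)^{-1}\Pi'f,$$
and the last term has norm at most $|u(1)|$.

The entries of $g$ are independent with variance $O(\rho/n)$, and $\Pi'\mathbb Eg=0$. As $\Pi$ has rank $K$,
$$\mathbb E\big[\|g^T(\Pi'H)^m\Pi\|^2\,\big|\,H\big]\lesssim(\rho/n)\|H\|^{2m}.$$
Hence $\sum_m(9\|H\|)^{-m}\|g^T(\Pi'H)^m\Pi\|$ has mean $O(\sqrt{\rho/n})$. Because $g(1)=0$, we have $(I-\Pi)g=\Pi'g$. Therefore
$$\|U^T(I-\Pi)g\|\le O_P(\sqrt{\rho/n})+O_P(\sqrt\rho)\,\|U^Te_1\|,\tag{9}$$
and the same bound holds for $g'$. It remains to prove the first half of (8).

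In case (i), $|\lambda_K|\gtrsim\rho$ and $\Lambda U^Te_1=U^Tg+U^TX^Tx_1/n$. Both $\|\Pi g\|$ and $\|X^Tx_1\|/n$ are $O_P(\rho/\sqrt n)$. Together with (9), this gives $\|U^Te_1\|=O_P(n^{-1/2})$.

In case (ii), node 1 is exchangeable with the other members of community $a$. On the permutation-invariant event $|\lambda_K|>|\lambda_{K+1}|$, the squared row norms of $U$ are well defined and sum to $K$. Markov's inequality gives the same bound.

**Step 3: the displacement of $X$.** Averaging $h$ over each community gives
$$\Pi h=Z\big[(\rho/n)(q'-q)w+O_P(\sqrt\rho/n)\big].$$
By hypothesis, $(q'-q)w=-\nu^T(y'-y)+O(\rho^{-1/2})$. Using (7) and (8), we obtain
$$nU^Th=-\sqrt\rho\,V^T(y'-y)+O_P(\sqrt{n\rho}).\tag{10}$$
In particular $\|nU^TEU\|\le2\|nU^Th\|\,\|U^Te_1\|=O_P(\rho)$, whereas $R^2\succeq cn\rho I$. So $R'$ is positive definite with probability $1-o(1)$. Moreover $\|R'-R\|\le\|R'^2-R^2\|\,\|R^{-1}\|=O_P(\sqrt{\rho/n})$, and hence
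$$R'^{-1}R=I+O_P(1/n).\tag{11}$$

Since $y'-y\in\operatorname{range}\nu=\operatorname{range}V_0$, (7) shows that $\|(I-WW^T)(y'-y)\|=O_P(\rho^{-1/2})$. Then (10) and (11) give
$$-nWR'^{-1}U^Th=\sqrt\rho\,(y'-y)+O_P(1).$$
Now substitute $U^TE=(U^Th)e_1^T+(U^Te_1)h^T$ into (3). This yields
$$X'=\sqrt\rho\,(\nu Z^T+y'e_1^T)+\Xi+\Delta,\qquad\Delta=\Gamma X+v_1e_1^T+v_2h^T,$$
where $\Gamma\in\mathbb R^{d\times d}$ and $v_1,v_2\in\mathbb R^d$ satisfy
$$\|\Gamma\|=O_P(1/n),\qquad\|v_1\|=O_P(1),\qquad\|v_2\|=O_P(\rho^{-1/2}).$$

It follows that $\|\Delta\|_F=O_P(1)$. We also have $\|X\Xi^T\|=O_P(n)$ and $\|\Xi e_1\|=O_P(1)$. By independence, $\|\Xi h\|=O_P(\sqrt\rho)$. These three bounds give $\langle\Xi,\Delta\rangle=O_P(1)$. Let $\varphi,\varphi'$ be the densities of the attribute matrix under $\mathbb Q_\xi,\mathbb Q_{\xi'}$. Then
$$\log\frac{\varphi'(X')}{\varphi(X)}=-\langle\Xi,\Delta\rangle-\tfrac12\|\Delta\|_F^2=O_P(1).$$

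**Step 4: the Jacobian.** With probability $1-o(1)$, (6) applies to $X'$. Then at most $K$ eigenvalues of $S'$ exceed $C_0\sqrt\rho$ in modulus, and $S'U=U\Lambda$ accounts for $K$ of them. So $X\in\Omega$.

By (11), the first factor in (4) is $e^{O_P(1)}$. Each remaining factor equals
$$\big|\det\big(I-(\lambda_jI-S+Y)^{-1}(S'-S)\big)\big|.$$
The matrix subtracted from $I$ has rank at most $2d+2$ and norm at most $1/4$. So the factor is at least $(3/4)^{2d+2}$.

Consequently, for each $\eta>0$ there is $c>0$ such that, for large $n$, with probability at least $1-\eta$,
$$X\in\Omega\qquad\text{and}\qquad\varphi'(T(X))\,|\operatorname{Jac}T|\ge c\,\varphi(X).$$
Condition on all labels, change variables by the injective map $T$ on this event, and average over the labels. Since $T$ preserves the embedding,
$$\mathbb Q_{\xi'}(Y\in\mathcal E_n)\ge c\,\big(\mathbb Q_\xi(Y\in\mathcal E_n)-\eta\big).$$
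This proves Proposition 1. ∎

### A.3 Part 3: from contiguity to misclassification

In the setting of Proposition 1, let $a\ne b$. For large $n$, every $[K]$-valued function $\psi$ of $(Y,\sigma_{-1})$ satisfies
$$\mathbb Q_\xi(\psi\ne a)+\mathbb Q_{\xi'}(\psi\ne b)\ge c>0,\tag{12}$$
uniformly in $\psi$ and in the balanced assignment. Otherwise both terms would vanish along a subsequence. The proposition would then also give $\mathbb Q_\xi(\psi\ne b)\to0$, which is impossible. By symmetry, the same holds with any node in place of node 1.

Given an estimator $\hat\sigma$, let $\pi_i$ be a permutation that best aligns $\hat\sigma$ with $\sigma$ on $[n]\setminus\{i\}$. Put $\psi_i=\pi_i(\hat\sigma_i)$, which does not use $\sigma_i$. Suppose that all communities have at least $c'n$ nodes and that $\operatorname{err}<c'n/3$. Then every permutation other than the optimal one makes more than $2c'n/3$ errors, so each $\pi_i$ is the optimal one. If instead $\operatorname{err}\ge c'n/3$, then $n\lesssim\operatorname{err}$. Combining the two cases,
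$$\mathbb E\operatorname{err}\gtrsim\sum_i\mathbb P(\psi_i\ne\sigma_i,\ \sigma_{-i}\text{ balanced}).\tag{13}$$

Let $\ell=d\mathbb Q_\xi/d\mathbb Q_{\xi_a}$, computed on the full data. Under $\mathbb Q_\xi$, the variable $\log\ell$ is a sum of independent terms. It has mean $\rho I_a(\xi)+o(\rho)$ and variance $O(\rho)$. By Chebyshev's inequality, every event $\mathcal E$ satisfies
$$\mathbb Q_{\xi_a}(\mathcal E)\ge e^{-\rho I_a(\xi)-o(\rho)}\big(\mathbb Q_\xi(\mathcal E)-o(1)\big).\tag{14}$$

Choose $a,b,\xi,\xi'$ attaining $D_w$. We may assume $y,y'\in\operatorname{range}\nu$, because projecting onto that range preserves $\Psi_w$ and does not increase $I_a$ or $I_b$. Case (i) of Proposition 1 applies. By (12) and (14),
$$\mathbb Q_{\xi_a}(\psi_i\ne a)+\mathbb Q_{\xi_b}(\psi_i\ne b)\ge e^{-\rho D_w-o(\rho)}.$$
Here $D_w>0$, as the columns of $M(w)$ are distinct. Now (13) gives the lower bound on $\bar s(w)$.

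**Exact recovery.** Let $\gamma D_w<1-\epsilon$ with $\epsilon>0$, and let $\ell_i$ be the likelihood ratio $\ell$ at node $i$. Consider the law that picks a uniform node, places it in community $a$, and generates its data from profile $\xi$. Its density with respect to the CLSBM is
$$\mathcal L=\frac1{n\alpha_a}\sum_i\mathbf 1\{\sigma_i=a\}\,\ell_i .$$
Let $\tilde{\mathcal L}$ keep only the terms with $\ell_i\le n^{1-\epsilon}$. The concentration of $\log\ell$ gives $\mathbb E\tilde{\mathcal L}\to1$.

Given $\sigma$ with $\sigma_i=\sigma_j=a$ and $i\ne j$, the ratios $\ell_i$ and $\ell_j$ share only one pair. So $\mathbb E[\ell_i\ell_j\mid\sigma]=1+O(\rho/n)$, and
$$\mathbb E\tilde{\mathcal L}^2\le1+O(\rho/n)+O(n^{-\epsilon}).$$
Hence $\tilde{\mathcal L}\to1$ in $L^2$ and $\mathcal L\to1$ in $L^1$. The same holds for $(b,\xi')$.

An estimator achieving exact recovery would therefore achieve it under both planted laws. The left side of (12) for $\psi_i$, averaged over $i$ and balanced $\sigma_{-i}$, would then tend to zero. This is a contradiction. ∎

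## B Proof of Theorem 1(b) and Lemma 1

From now on $Z$ is the full membership matrix, $N=Z^TZ=\operatorname{diag}(n_k)$, and $\bar S=(\rho/n)ZM(w)Z^T$. The empirical profile $\hat\xi_i=(\hat q,\hat y)$ of node $i$ is
$$\hat q_{kl}=\frac n{\rho n_k}(A_lZ)_{ik},\qquad\hat y=\frac{x_i}{\sqrt\rho}.$$
Along any sequence of balanced $\sigma$ with $\sigma_i=a$, the function $\rho^{-1}\log\mathbb E\exp(\rho\langle(\theta,\vartheta),\hat\xi_i\rangle)$ converges to
$$\sum_{k,l}\alpha_kB_{akl}(e^{\theta_{kl}/\alpha_k}-1)+\langle\vartheta,\nu_a\rangle+\tfrac12\|\vartheta\|^2.$$
This limit is finite everywhere, and its Legendre transform is $I_a$. For fixed $x$, the Gärtner–Ellis upper bound gives
$$\mathbb P\big(I_{\sigma_i}(\hat\xi_i)\ge x\big)\le e^{-\rho x+o(\rho)}.\tag{15}$$
We work on the overwhelming events of Lemmas 3 and 4, and use $\hat Z$, $\hat N$ and $t_i$ from Lemma 4.

**Theorem 1(b).** Let $J_a(t)=\min\{I_a(\xi):\Psi_w\xi=t\}$. This function is convex, and it is finite because $\operatorname{rank}\nu=K$. So it is continuous. By definition, $\max\{J_a,J_b\}\ge D_w$ for $a\ne b$.

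Up to the numbering of the clusters,
$$\hat N/n=\alpha+o(1),\qquad\frac n\rho\hat N^{-1}\hat Z^TY\hat Z\hat N^{-1}=M(w)+o(1).$$
Choose the numbering that best fits $(\alpha,M(w))$, and output $\hat\sigma_i\in\arg\min_aJ_a(t_i)$. This is a spectral estimator.

For large $n$, the chosen numbering differs from the true one by a permutation preserving $\alpha$ and $M(w)$. By regularity, this permutation preserves each $B_l$, and hence $\nu^T\nu$. The functions $J_a$ depend on $\nu$ only through $\nu^T\nu$, so the permutation merely renames the output. We may thus assume that the numbering is correct.

Fix $\eta>0$ and suppose that $\sigma_i=a$ and $I_a(\hat\xi_i)\le D_w-\eta$. This sublevel set is compact and $t_i=\Psi_w\hat\xi_i+o(1)$. So $J_a(t_i)<D_w\le J_b(t_i)$ for all $b\ne a$, and node $i$ is classified correctly. By (15),
$$\mathbb E\operatorname{err}\le ne^{-\rho(D_w-\eta)+o(\rho)}+ne^{-\omega(\rho)}.$$
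Let $\eta\to0$. ∎

**Lemma 1.** For the lower bound, take $\xi=\xi'$ attaining $D$. Then (12) holds trivially for functions of the full data, and (13) and (14) apply as before.

For the upper bound, estimate $\alpha$, $B_l$ and $\nu$ by
$$\hat N/n,\qquad \frac n\rho\hat N^{-1}\hat Z^TA_l\hat Z\hat N^{-1},\qquad X\hat Z\hat N^{-1}/\sqrt\rho .$$
Estimate each $\hat\xi_i$ by using $\hat Z$ in place of $Z$. By Lemma 3 and Lemma 4(i), the errors are $o(1)$, uniformly over nodes whose profile lies in a fixed compact set.

Assign each node to the community with the smallest plug-in value of $I_a$. If $I_{\sigma_i}(\hat\xi_i)\le D-\eta$, then $I_b(\hat\xi_i)\ge D$ for every $b\ne\sigma_i$, so the assignment is correct by continuity. Now apply (15). The rule is invariant under orthogonal transformations of $\mathbb R^d$, so it needs $X$ only through $X^TX$. ∎

## C Proof of Corollary 1

The function $(1-t)I_a+tI_b$ is minimized at
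$$\xi(t)=\big((B_{akl}^{1-t}B_{bkl}^t)_{k,l},\ (1-t)\nu_a+t\nu_b\big),$$
and its minimum is the bracket in (1). Each such minimum is at most $D^{ab}$. By continuity there is $t^*\in(0,1)$ such that $I_a=I_b$ at $\xi^*=\xi(t^*)$. Hence $\xi^*$ attains $D^{ab}$ and (1) holds.

The difference $I_a-I_b$ is affine, with gradient
$$p=\big((\alpha_k\log(B_{bkl}/B_{akl}))_{k,l},\ \nu_b-\nu_a\big).$$
Moreover $\nabla I_a(\xi^*)=t^*p$ and $\nabla I_b(\xi^*)=-(1-t^*)p$. Let $\zeta$ be the orthogonal projection of $p$ onto $\ker\Psi_w$.

If $\zeta\ne0$, the profiles $\xi^*-\epsilon\zeta$ and $\xi^*+\epsilon\zeta$ have the same image under $\Psi_w$. For small $\epsilon>0$, the first has $I_a<D^{ab}$ and the second has $I_b<D^{ab}$. So $D^{ab}_w<D^{ab}$.

If $\zeta=0$, then $I_a-I_b$ takes the same value at any $\xi,\xi'$ with $\Psi_w\xi=\Psi_w\xi'$. When this value is nonnegative, $I_a(\xi)\ge D^{ab}$. Otherwise $I_b(\xi')\ge D^{ab}$. So $D^{ab}_w=D^{ab}$.

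Now $\zeta=0$ means that $p=\Psi_w^T\theta=(\theta w^T,\nu\theta)$ for some $\theta\in\mathbb R^K$. As $\operatorname{rank}\nu=K$, the second component forces $\theta=e_b-e_a$. The first component then reads (2).

For the last claim, consider the maps $(q,y)\mapsto qw+w_0\nu^Ty$ with $(w,w_0)$ on the unit sphere. They are all surjective, so $\zeta$ depends continuously on $(w,w_0)$. It is nonzero for $w_0\ne0$ by assumption, and for $w_0=0$ because $\nu_a\ne\nu_b$. By compactness, $\|\zeta\|$ is bounded below. So the decrease obtained above is uniform in $w$. ∎

## D Proof of Theorem 2

**(a)** We use the standard $k$-means argument [12]. Let $m(w)=\min_{a\ne b}\|M(w)(e_a-e_b)\|$. The algorithm is equivalent to $k$-means on the rows of $Y$. Let $\hat C$ be the matrix whose $i$-th row is the fitted center of node $i$. By Lemma 3, with probability $1-O(1/n)$,
$$\|\hat C-\bar S\|_F\le2\|Y-\bar S\|_F\le4\sqrt{2K}\,\|S-\bar S\|\lesssim\sqrt\rho .$$

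Rows of $\bar S$ from different communities are at distance at least $c\rho\,m(w)/\sqrt n$. Call node $i$ good if $\|\hat C_i-\bar S_i\|$ is less than half of this. At most $Cn/(\rho\,m(w)^2)$ nodes are not good. Good nodes from different communities have different centers, and there are only $K$ centers. So all good nodes are classified correctly, provided that every community contains one. If some community does not, a constant fraction of all nodes are not good. In both cases,
$$\operatorname{err}\lesssim n\min\{1,\ 1/(\rho\,m(w)^2)\}.$$

Each map $w\mapsto M(w)(e_a-e_b)$ is affine and is nonzero at $w=0$. Hence $\mathbb P(m(w)\le t)\lesssim t$ for all $t>0$. Integrating gives $\mathbb E\operatorname{err}\lesssim n/\sqrt\rho$.

**(b)** Let $c_1$ be the constant of Proposition 1 for $\xi=\xi_a$, $\xi'=\xi_b$ and the weight set $[0,1]^L$. Define
$$\mathcal W_n=\Big\{w:\ \|w-w^0\|\le\epsilon,\quad\|M(w)z\|\le\frac{C}{\sqrt\rho},\quad|z^TM(w)z|\ge\frac3{c_1\sqrt\rho}\Big\}.$$
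We have $M(w)z=\sum_l(w_l-w_l^0)B_lz$, which is a linear function of $w-w^0$ of rank $r$. Some $z^TB_lz$ is nonzero, because $z^TM(w^0)z=0$ while $\nu z\ne0$. So, for a large constant $C$ and any fixed small $\epsilon$, the set $\mathcal W_n$ lies in the cube and has volume $\asymp\rho^{-r/2}$.

For small $\epsilon$, the compression of $M(w)$ to $z^\perp$ has a bounded inverse on $\mathcal W_n$. The off-diagonal block is $O(\rho^{-1/2})$, and the Schur complement is $\frac12z^TM(w)z+O(1/\rho)$. Therefore $\|M(w)^{-1}\|\le(\frac23+o(1))c_1\sqrt\rho$.

Also $\Psi_w(\xi_a-\xi_b)=M(w)z=O(\rho^{-1/2})$. So case (ii) of Proposition 1 applies along every sequence $w_n\in\mathcal W_n$, and (12) holds uniformly on $\mathcal W_n$. Here the two laws in (12) are the true conditional laws. By (13), $\bar s(w)\gtrsim n$ on $\mathcal W_n$. Integrating over $w$ finishes the proof. ∎

## E Proof of Theorem 3

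By Lemma 3 and Weyl's inequality, the following hold with overwhelming probability.

- We have $|\lambda_K|\ge c\rho$.
- The matrix $XU=\sqrt\rho\,\nu Z^TU+O(\sqrt n)$ has rank $d$.
- Every eigenvalue of $A$ with modulus at least $c\rho$ has multiplicity at most $d$.

Given $A$ and $\sigma$, the matrix $X$ has a density. So, almost surely, $X$ is injective on every eigenspace of $A$ of dimension at most $d$.

Choose $d+1$ columns of $U$ whose images under $X$ span $\mathbb R^d$, and let $\mathcal U$ be their span. Then $\mathcal U\cap\ker X$ is a line, spanned by some $v$. This $v$ is not an eigenvector of $A$. Indeed, $Av=\lambda v$ would give $Sv=\lambda v$, hence $|\lambda|\ge c\rho$, and then $Xv\ne0$.

There are finitely many possible weighted adjacency matrices $A'$. For $A'=A$, the matrix $U^T(Y-A')U=(XU)^T(XU)/n$ has rank $d$. For every $A'\ne A$, Lemma 5 shows that it almost surely has a nonsingular principal submatrix of size $d+1$. Thus $Y$ determines $A$. Since the weights are distinct and nonzero, $A$ determines each $A_l$.

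Finally, $F=n(Y-A)U$ equals $X^TXU$. Since $XU$ has rank $d$, we have $X^TX=F(U^TF)^+F^T$. Lemma 1 now gives the rate. ∎

## F Technical lemmas

**Lemma 3 (Concentration).** *Condition on a balanced $\sigma$, and let $\Xi=X-\sqrt\rho\,\nu Z^T$. For $t\ge\sqrt\rho$, with probability at least $1-Lne^{-ct^2}-e^{-cn}$,*
$$\|\Xi\|\le2\sqrt n,\qquad\max_l\|A_l-(\rho/n)ZB_lZ^T\|\lesssim t,\qquad\|S-\bar S\|\lesssim t,$$
*uniformly over bounded $w$. The last bound persists if $X$ is replaced by any matrix within distance $3\sqrt n$ of $\sqrt\rho\,\nu Z^T$. The event has probability $1-O(1/n)$ for $t=C\sqrt\rho$ with $C$ large, and is overwhelming for $t=\rho^{3/4}$.*

*Proof.* The first bound is the Gaussian norm bound. For the second we use [5, Corollary 3.12 and Remark 3.13]. It states that a symmetric matrix with independent centered entries bounded by 1, and with variance at most $v$ summed along each row, has norm at most $C\sqrt v+t$ with probability at least $1-ne^{-ct^2}$. Here $v\lesssim\rho$, and the missing diagonal contributes $O(\rho/n)$.

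Finally, $\|\sqrt\rho\,\nu Z^T\|\lesssim\sqrt{n\rho}$. So a perturbation of norm at most $3\sqrt n$ changes its normalized Gram matrix by $O(\sqrt\rho)$. ∎

**Lemma 4 (Rows of the embedding).** *Let $M(w)$ be invertible. Let $\hat Z$ be the membership matrix of an optimal $K$-means clustering of the rows of $U$, and let $\hat N=\hat Z^T\hat Z$. With overwhelming probability, after renumbering the clusters:*

*(i) $o(n)$ nodes are misclassified, and every node has $o(\rho)$ misclassified neighbors;*

*(ii) the rows $t_i$ of $(n/\rho)Y\hat Z\hat N^{-1}$ satisfy $\max_i\|t_i-\Psi_w\hat\xi_i\|=o(1)$.*

*Proof.* Put $\delta=\rho^{-1/4}$ and $\kappa=(\log\rho)^{1/8}$. Since $\rho\gtrsim\log n$, a union bound over the nodes preserves overwhelming probability. So we may assume that $\sigma$ is balanced and that Lemma 3 holds with $t=\delta\rho$. We may also assume that all degrees are at most $\kappa\rho$ and that all $\|x_i\|\le\kappa\sqrt\rho$.

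Let $S^{(i)}$ be $S$ with the edges at node $i$ deleted. Then $\|S-S^{(i)}\|\lesssim\sqrt{\kappa\rho}$. Let $P$ and $P^{(i)}$ project onto the leading eigenspaces of $S$ and $S^{(i)}$. With subscripts denoting rows, set
$$F=(P-I)Z,\qquad F^{(i)}=(P^{(i)}-I)Z,\qquad\beta=\sqrt n\max_j\|U_j\|\ge1 .$$
The Davis–Kahan theorem gives $\|F\|_F,\|F^{(i)}\|_F\lesssim\delta\sqrt n$, and
$$\|F-F^{(i)}\|_F\lesssim\frac{\sqrt n}\rho\,\|(S-S^{(i)})U\|_F\lesssim\kappa\beta .$$
As $\|F_j\|\le2\beta$, the number $\beta_i=1+\max_j\|F^{(i)}_j\|$ is $O(\kappa\beta)$.

Given $\sigma$, the matrix $F^{(i)}$ is independent of the edges at $i$. Condition on it, on the event $\|F^{(i)}\|_F\le C\delta\sqrt n$. The sum $\sum_{j\sim i}\|F^{(i)}_j\|/\beta_i$ over the neighbors of $i$ is then a sum of independent $[0,1]$-valued variables, with mean $O(\delta\rho)$. By Chernoff's bound, it exceeds $\rho/\kappa^4$ with probability at most $(C\delta\kappa^4)^{\rho/\kappa^4}=e^{-\omega(\rho)}$. So, with overwhelming probability, for every $i$,
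$$\sum_{j\sim i}\|F_j\|\le\frac{\rho\beta_i}{\kappa^4}+\sqrt{\kappa\rho}\,\|F-F^{(i)}\|_F\lesssim\frac{\rho\beta}{\kappa^3}.$$
Also $\|x_i^TXF\|/n\lesssim\kappa\delta\rho$. Therefore $\|(SF)_i\|\lesssim\rho\beta/\kappa^3$.

Now $YZ=SZ+SF$ and $\|(SZ)_i\|\lesssim\kappa\rho$. On the other hand, $\|(YZ)_i\|=\|U_i\Lambda U^TZ\|\gtrsim\rho\sqrt n\,\|U_i\|$. Hence $\beta\lesssim\kappa+\beta/\kappa^3$, so $\beta\lesssim\kappa$. We conclude that
$$\max_i\sum_{j\sim i}\|F_j\|=o(\rho),\qquad\max_i\|(YZ-SZ)_i\|=o(\rho).\tag{16}$$

We have $\sqrt n\,U=(Z+F)\cdot\sqrt n(U^TZ)^{-1}$, and the last factor has singular values of order one. So row $j$ of $\sqrt n\,U$ lies within $O(\|F_j\|)$ of a point determined by $\sigma_j$, and these $K$ points are separated by a constant. The optimal $K$-means cost is therefore $O(\delta^2n)$, and each of the $K$ points has a fitted center within $O(\delta)$. It follows that every misclassified node has $\|F_j\|\ge c$. There are $O(\delta^2n)$ such nodes, and (16) gives (i).

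For (ii), we have
$$\|(Y(\hat Z-Z))_i\|\le\|U_i\|\,\|\Lambda\|\,\|\hat Z-Z\|\lesssim\kappa\delta\rho,\qquad\hat N=(I+O(\delta^2))N.$$
By (16), $t_i=(n/\rho)(SZN^{-1})_i+o(1)$. Finally $XZN^{-1}=\sqrt\rho\,\nu+O(1)$, so $(n/\rho)(SZN^{-1})_i=\Psi_w\hat\xi_i+O(\kappa/\sqrt\rho)$. ∎

**Lemma 5 (Generic nonsingularity).** *Let $n>d+1$, and let $A\ne A'$ be symmetric $n\times n$ matrices. For Lebesgue-almost every $X\in\mathbb R^{d\times n}$, the matrix $S=A+X^TX/n$ has the following property. If $\mathcal U$ is an $S$-invariant subspace of dimension $d+1$, and $\mathcal U\cap\ker X$ is a line that is not $A$-invariant, then the compression of $S-A'$ to $\mathcal U$ is nonsingular.*

*Proof.* Let $\mathcal M$ be the manifold of triples $(\ell,\mathcal U,C)$ such that:

- $\ell$ is a line that is not $A$-invariant;
- $\mathcal U\supset\ell+A\ell$ is a subspace of dimension $d+1$;
- $C$ is a symmetric operator on $\mathcal U$ with $C\ell=0$.

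Its dimension is
$$(n-1)+(d-1)(n-d-1)+\frac{d(d+1)}2=nd-\frac{d(d-1)}2 .$$
This is also the dimension of the manifold $\mathcal S$ of positive semidefinite $n\times n$ matrices of rank $d$.

Take $X$ and $\mathcal U$ as in the statement. Let $P$ project onto $\mathcal U$, and put $\Sigma=X^TX/n$, $\ell=\mathcal U\cap\ker X$ and $C=P\Sigma P$. Since $A\ell=S\ell\subset\mathcal U$, this triple lies in $\mathcal M$, and $\operatorname{rank}C=d$. Invariance of $\mathcal U$ gives $\Sigma P=C-(I-P)AP$. Moreover $\Sigma=(\Sigma P)C^+(\Sigma P)^T$. So $\Sigma$ is the image of the triple under a fixed smooth map, defined on the open subset $\{\operatorname{rank}C=d\}$ of $\mathcal M$.

The compression of $S-A'$ to $\mathcal U$ is $C+P(A-A')P$. For fixed $(\ell,\mathcal U)$, its determinant is a polynomial in $C$. Let $v$ be a unit vector spanning $\ell$. Along $C=t(P-vv^T)$, the coefficient of $t^d$ is $v^T(A-A')v$. This is nonzero for almost every $\ell$, because $A\ne A'$. By Fubini's theorem, the triples with singular compression form a null subset of $\mathcal M$.

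Since $\dim\mathcal M=\dim\mathcal S$, the matrices $\Sigma$ arising from these triples form a null subset of $\mathcal S$. The map $X\mapsto X^TX/n$ is a submersion from the full-rank matrices onto $\mathcal S$, so the corresponding $X$ form a Lebesgue-null set. ∎
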